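\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\begin{document}

\title{A Short Proof that Finding a Minimal SIRE is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
SIREs are restricted regular expressions with interleaving, introduced by
Peng and Chen for inferring XML schemas from positive examples. Their main
theorem states that finding a minimal SIRE is NP-hard. Their argument takes
this to mean a SIRE whose factors are as few and as long as possible. We give
a direct proof in a few lines: if each edge of a graph is written down in both
directions, the factors of a SIRE for these examples are the classes of a
colouring. Peng and Chen also assert, without proof, that this kind of
minimality is the same as minimality under language inclusion. We show that it
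is not, and that an inclusion-minimal SIRE can be found in polynomial time. So
the theorem cannot hold for inclusion alone unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

The children of an XML element are often only partly ordered. Suppose that a
billing service writes an invoice $i$ and later a receipt $r$ into a record,
while a warehouse writes a packing note $p$ and later a shipping note $s$. Six
orders are possible, and the expression $ir\,\&\,ps$ describes exactly these.
The expression $i\,\&\,r\,\&\,p\,\&\,s$ accepts them too, but it also allows a
receipt before its invoice. When a schema is learned from examples, one
therefore prefers few and long factors.

Learning a most specific expression is tractable for several classes.
Freydenberger and K\"otzing~\cite{FK} compute inclusion-minimal single
occurrence and chain expressions in polynomial time. Ciucanu and
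Staworko~\cite{CS} do the same for disjunctive multiplicity expressions, which
ignore order. Peng and Chen~\cite{PC} introduced SIREs, which combine order
with interleaving, and stated that finding a minimal SIRE is
NP-hard~\cite[Lemma~1]{PC}. Later learning algorithms~\cite{DLC,LCZZ} reuse
their method of independent sets. We know of no other proof of the hardness
result.

The argument in~\cite{PC} has several stages. Minimality is defined by
language inclusion. It is then replaced by two conditions on the number and
sizes of the factors, by a proposition whose proof is omitted. SIREs are
translated into consistent partial order sets, and these are matched, round by
round, with an auxiliary problem in which maximum independent sets are removed
from a graph one after another. The reduction produces a set of conflicting
pairs of symbols and leaves the example strings unspecified.

We keep Peng and Chen's idea of turning an edge into two symbols that occur in
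both orders. The simplification is to count the factors. Their least number is
the chromatic number, so the partial order sets, the auxiliary problem and the
rounds are not needed. Colouring is a familiar source of hardness in learning;
see Pitt and Valiant~\cite{PV}. Our contributions are the following.
\begin{itemize}
\item We prove the hardness theorem directly, with strings of length at most
two (Theorem~\ref{thm:main}). The proof uses only the definitions and the
hardness of graph colouring.
\item We show that the problem is hard whichever of the two conditions is
given priority, and even when both are promised to be attainable.
\item We correct the statement. The proposition that equates the two
conditions with inclusion-minimality is false, and inclusion-minimality alone
can be achieved in polynomial time (Theorem~\ref{thm:greedy}).
\end{itemize}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:des} separates the
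two notions of minimality. Section~\ref{sec:min} contains the hardness proof,
followed by the algorithm. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

For strings $u$ and $v$, the set $u\&v$ consists of all ways of merging $u$
and $v$ while keeping the order within each. The operation extends to
languages elementwise. The operators $?$, $+$ and $*$ have their usual meaning.

\begin{definition}[\cite{PC}]
A \emph{SIRE} is an expression $S=s_1\&\cdots\&s_k$ in which no symbol occurs
twice and each \emph{factor} $s_i$ is a concatenation of terms of the form
$a$, $a^?$, $a^+$ or $a^*$, where $a$ is a symbol.
\end{definition}

The grammar in~\cite{PC} also permits terms $\varepsilon$. They have no
effect, and we delete them. The set of symbols of a factor is its
\emph{block}, and the \emph{size} of the factor is the size of its block.

A \emph{sample} $W$ is a finite set of strings. Its alphabet $\Sigma$ is the
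set of symbols occurring in it, which we assume nonempty. A \emph{SIRE for
$W$} is a SIRE $S$ over $\Sigma$ with $W\subseteq L(S)$. Its blocks partition
$\Sigma$. As the blocks are disjoint, $S$ accepts $w\in\Sigma^*$ exactly when
each factor accepts the restriction of $w$ to its block. This means that
\begin{itemize}
\item each symbol occurs in $w$ a number of times permitted by its term, and
\item if $a$ precedes $b$ in a factor, then no $b$ precedes an $a$ in $w$.
\end{itemize}

A set of vertices of a simple graph $G$ is \emph{independent} if it contains
no edge. A \emph{colouring} is a partition of the vertices into independent
sets. We write $\chi(G)$ for the least number of classes in a colouring and
$\alpha(G)$ for the largest size of an independent set. It is NP-complete to
decide whether $\chi(G)\le3$~\cite{GJS}, and to decide, given $G$ and $t$,
whether $\alpha(G)\ge t$~\cite{Karp}.

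\section{Descriptivity}\label{sec:des}

Two notions are called minimal in~\cite{PC}. We give them different names.

\begin{definition}\label{def:min}
A SIRE for $W$ is \emph{minimal} if
\begin{enumerate}
\item[(1)] no SIRE for $W$ has fewer factors, and
\item[(2)] subject to this, its factors are as large as possible: the list of
their sizes, largest first, is lexicographically greatest.
\end{enumerate}
\end{definition}

\begin{definition}[\cite{FK}]\label{def:des}
A SIRE $S$ for $W$ is \emph{descriptive} if no SIRE $S'$ for $W$ satisfies
$L(S')\subsetneq L(S)$.
\end{definition}

Descriptivity is Definition~2 of~\cite{PC}. Conditions (1) and (2) come from
Proposition~3 there, and they are what the hardness argument and the
experiments of that paper use. The precise form of (2) is left open
in~\cite{PC}. We have chosen a form for which a minimal SIRE always exists;
Section~\ref{sec:var} treats the alternatives.

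The rest of this section compares the two notions. It is not needed for the
hardness proofs.

Draw an arc $a\to b$ between distinct symbols if an $a$ precedes a $b$ in some
string of $W$. Call a subset of $\Sigma$ \emph{acyclic} if it contains no
directed cycle. The four terms for a symbol permit the occurrence counts
$\{1\}$, $\{0,1\}$, $\{1,2,\dots\}$ and $\{0,1,2,\dots\}$. This family is
closed under intersection, so it has a least member containing all the counts
of that symbol in the strings of $W$. Call the corresponding term
\emph{tight}.

Every block of a SIRE for $W$ is acyclic, since its arcs follow the order of
the factor. Conversely, every partition of $\Sigma$ into acyclic sets gives a
SIRE for $W$: sort each set topologically and use tight terms.

\begin{proposition}\label{prop:des}
Let $S$ be a SIRE for $W$ with tight terms. If no union of two distinct blocks
of $S$ is acyclic, then $S$ is descriptive.
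\end{proposition}

\begin{proof}
Let $S'$ be a SIRE for $W$ with $L(S')\subseteq L(S)$. If $a$ precedes $b$ in
a factor of $S$, then $a$ precedes $b$ in a factor of $S'$. Otherwise we could
write out the factors of $S'$, each symbol once and the factor of $b$ first,
and obtain a string in $L(S')\setminus L(S)$. Thus each block of $S$ lies in a
block of $S'$. The blocks of $S'$ are acyclic, so none contains two blocks of
$S$. Hence $S$ and $S'$ have the same blocks, each ordered in the same way.
Since the terms of $S$ are tight, $L(S)\subseteq L(S')$.
\qed
\end{proof}

If (1) holds, no union of two blocks is acyclic, since merging them would save
a factor. So a minimal SIRE becomes descriptive once its terms are made tight.
Adding descriptivity to Definition~\ref{def:min} would therefore not change
the complexity of the problem.

A descriptive SIRE, however, need not satisfy (1). For
$W=\{ab,ba,bc,cb,cd,dc\}$, the SIRE $a^?d^?\,\&\,b^?\,\&\,c^?$ is descriptive
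by Proposition~\ref{prop:des}, while $a^?c^?\,\&\,b^?d^?$ is a SIRE for $W$
with fewer factors. This refutes~\cite[Proposition~3]{PC}.

\section{Minimal SIREs}\label{sec:min}

We begin with the main theorem. We then consider other ways of reading the two
conditions, and finally give an algorithm for descriptive SIREs.

\subsection{Exact Identification}

\begin{theorem}\label{thm:main}
Finding a minimal SIRE for a given sample is NP-hard. This holds even if all
strings have length at most two and only condition~(1) is required.
\end{theorem}

\begin{proof}
Given a graph $G=(V,E)$, take its vertices as symbols and let
\[
  W_G \;=\; V\cup\{\,uv,\ vu : \{u,v\}\in E\,\}.
\]
We claim that
\begin{equation}\tag{$*$}\label{eq:claim}
\text{the block partitions of SIREs for $W_G$ are exactly the colourings of $G$.}
\end{equation}
If $u$ precedes $v$ in a factor, then $vu$ is rejected, so $\{u,v\}\notin E$.
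Thus every block is independent. Conversely, given a colouring, write each
class $\{v_1,\dots,v_r\}$ as $v_1^?\cdots v_r^?$ and join these factors by
$\&$. A string of $W_G$ takes at most one symbol from each class, so it is
accepted.

Hence a minimal SIRE for $W_G$ has exactly $\chi(G)$ factors, and counting
them decides whether $\chi(G)\le3$.
\qed
\end{proof}

\subsection{Other Readings of Minimality}\label{sec:var}

Few factors and large factors can be incompatible aims. Let $G$ consist of two
adjacent vertices with two leaves attached to each. By~\eqref{eq:claim}, a
SIRE for $W_G$ can have two factors, or a factor of size four, but not both.

One may therefore give priority to size and demand a largest possible factor
first, as the reduction in~\cite{PC} does. The same sample covers this case.

\begin{corollary}
Finding a SIRE for a given sample whose largest factor is as large as possible
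is NP-hard.
\end{corollary}

\begin{proof}
An independent set extends to a colouring by adding singletons.
By~\eqref{eq:claim}, the largest possible factor for $W_G$ thus has size
$\alpha(G)$.
\qed
\end{proof}

One may also ask for an answer only when the two aims agree. Call a SIRE for
$W$ \emph{ideal} if each of its factors is at least as large as every factor
of every SIRE for $W$. An ideal SIRE has the fewest factors, so it meets both
conditions in the strongest sense. If one exists, then every SIRE satisfying
(1) is ideal, since the factor sizes sum to $|\Sigma|$.

\begin{corollary}
Finding an ideal SIRE is NP-hard, even under the promise that one exists.
\end{corollary}

\begin{proof}
We use the standard colouring of a Cartesian product~\cite{Sab}. Let
$G=(V,E)$ have $n$ vertices. Form a graph $H$ on $V\times\mathbb{Z}_3$ by
taking three copies of $G$ and joining the three copies of each vertex into a
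triangle. These $n$ triangles give $\alpha(H)\le n$. If
$c\colon V\to\mathbb{Z}_3$ colours $G$, then $(v,i)\mapsto c(v)+i$ colours $H$
with three classes of size $n$. By~\eqref{eq:claim}, $W_H$ then has an ideal
SIRE, and the blocks of any ideal SIRE form a 3-colouring of $H$. If $G$ has
no 3-colouring, neither has $H$. So a polynomial-time solver would decide
whether $\chi(G)\le3$: run it on $W_H$ up to its time bound, and check whether
it returns a SIRE whose blocks form a 3-colouring of $H$.
\qed
\end{proof}

\begin{remark}
An example in~\cite[Section~3]{PC} prefers the smaller of two incomparable
languages. Comparing SIREs by the number of accepted strings also leads back
to (1). Add $\varepsilon$ and all strings $vv$ to $W_G$. Every term must now be
starred, and \eqref{eq:claim} holds as before, with stars in the construction.
A starred SIRE with $k$ factors and $n$ symbols accepts between $k^\ell$ and
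$(\ell+1)^nk^\ell$ strings of length $\ell$. For the lower bound, use one fixed
symbol from each block. For the upper bound, an accepted string is determined
by the block at each position and the number of occurrences of each symbol. So
a SIRE whose language has the least exponential growth rate has $\chi(G)$
factors, and finding one is NP-hard.
\end{remark}

\subsection{Greedy Algorithm}

Descriptivity alone needs no optimization. By Proposition~\ref{prop:des}, it
is enough that no two blocks can be merged. Algorithm~\ref{alg:greedy} achieves
this greedily, in the spirit of the maximal-clique partition of Ciucanu and
Staworko~\cite{CS}. Its last step follows the algorithm conMiner of~\cite{PC}.

\begin{algorithm}
\caption{$\mathit{firstFit}(W)$}\label{alg:greedy}
\begin{algorithmic}[1]
\Require a sample $W$ with alphabet $\Sigma$
\Ensure a descriptive SIRE for $W$
\State compute the arcs $a\to b$ and start with an empty list of blocks
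\For{each $a\in\Sigma$}
  \If{$B\cup\{a\}$ is acyclic for some block $B$}
    \State add $a$ to the first such block
  \Else
    \State append the new block $\{a\}$
  \EndIf
\EndFor
\State \Return the blocks, sorted topologically, with tight terms, joined by $\&$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
A descriptive SIRE for a given sample can be found in polynomial time.
\end{theorem}

\begin{proof}
The blocks stay acyclic, so Algorithm~\ref{alg:greedy} returns a SIRE for $W$.
A symbol opens a new block only if it forms a cycle with part of each earlier
block. Hence no union of two blocks is acyclic, and
Proposition~\ref{prop:des} applies. The arcs and tight terms are read off $W$
in polynomial time, and at most $|\Sigma|^2$ acyclicity tests are made.
\qed
\end{proof}

For example, let $W=\{abcd,adbc\}$. Taking the symbols in the order $a,b,c,d$
gives $abc\,\&\,d$, and the order $a,d,b,c$ gives $ad\,\&\,bc$. Both are
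descriptive, but only the first is minimal.

\section{Conclusion}\label{sec:con}

On a sample that lists the edges of a graph in both directions, finding a SIRE
with the fewest factors is graph colouring. This proves Peng and Chen's
theorem for the notion of minimality that their argument uses, whether or not
descriptivity is required as well. For descriptivity alone the problem can be
solved in polynomial time, so that version of their statement is false unless
$\mathrm{P}=\mathrm{NP}$.

\end{document}
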